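# A Short Proof of the XOR Bound for Augmented Naive Bayes in Nominal Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Augmented Naive Bayes whose attributes have at most $m-2$ parents besides the class cannot represent a function containing an $m$-variable XOR. Zhang and Ling proved special cases of this bound in 2001 and the general case in 2002. This note proves the general case in a few lines: such a network gives the same likelihood to the XOR truth table as to that table with every label reversed. The proof uses no induction, logarithms or polynomials, and it allows zero probabilities and ties. It applies equally to arbitrary Bayesian networks.

## 1. Introduction

A classifier assigns a label to each example $E=(a_1,\ldots,a_n)$, a list of values of attributes $A_1,\ldots,A_n$. Here the attributes are nominal, each having a finite set of at least two values. The label is a value $c\in\{+,-\}$ of the class variable $C$, and $-c$ denotes the opposite label. A Bayesian classifier chooses the more probable label under a joint distribution $p(E,c)$.

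In an Augmented Naive Bayes, this distribution is specified by a directed acyclic graph in which $C$ points to every attribute:

$$p(E,c)=p(c)\prod_{i=1}^{n}p(a_i\mid pa_i,c). \tag{1}$$

Here $pa_i$ lists the values of the *attribute parents* of $A_i$, meaning its parents other than $C$. Naive Bayes allows no attribute parents. Tree Augmented Naive Bayes, or TAN (Friedman et al., 1997), allows one per attribute.

Zhang and Ling (2001) proposed that $m-2$ attribute parents per node never suffice for a function containing an $m$-XOR. They proved this for $m=2$, for $m=3$ and for $n=m$, and left the full statement as their Conjecture 1. They later established it and extended it to general Bayesian networks (Zhang & Ling, 2002; Ling & Zhang, 2002).[1]

The shortest route to the full statement that we know of in the literature passes through polynomials. When all table entries are positive, the log-odds can be expanded as a polynomial whose terms each involve at most $m-1$ attributes (Jaeger, 2003; Varando et al., 2015; see Chubarian et al., 2025, Proposition 1, for a compact derivation). One then applies the theorem of Minsky and Papert (1969) that parity on $m$ bits is not the sign of a polynomial of degree less than $m$. That theorem follows from the orthogonality of parity to such polynomials (see Aspnes et al., 1994). Zero entries need a further argument, such as a perturbation that preserves the outcome of ties.

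Varando et al. (2018) use second differences of the log-odds instead. They show, for positive distributions, that the attributes of an XOR form a clique in the moral graph. This criterion alone does not give the full bound. Take four attributes and give each pair of them a separate common child. The four form a clique in the moral graph, although no node has more than two attribute parents.

Our proof works directly with the product (1). It rests on an identity that is well known for contingency tables: when the highest-order interaction is absent, the product of the probabilities over the even cells equals the product over the odd cells. The three-variable case goes back to Bartlett (1935). For the general case, see Kahle (2008, Lemma 7 and Theorem 14), in the framework of Diaconis and Sturmfels (1998) and Geiger et al. (2006). Neither the identity nor the bound is new. Our contribution is to apply the identity with the class counted as one more parity variable, which gives the bound at once. We derive the identity within the proof, so no outside result is used.

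Section 2.1 gives the definitions, and Section 2.2 illustrates the idea on Naive Bayes. Section 2.3 contains the theorem and its proof, which depend only on the definitions. Section 2.4 treats arbitrary networks, and Section 3 concludes.

[1] Our account of the two 2002 papers is based on their abstracts. The step-by-step comparison in Section 2.3 is with the later polynomial proof.

## 2. Limits on the Learnability of Augmented Naive Bayes

### 2.1 The XOR Measure

A *nominal function* is a map $f$ from examples to $\{+,-\}$. The two notions below are those of Zhang and Ling (2001), restated for our purpose.

**Definition 1** *An $m$-cube is a set $Q$ of $2^m$ examples, obtained by letting $m$ free attributes range over two values each and fixing all other attributes. The function $f$ contains an $m$-XOR if there is an $m$-cube on which switching any one free attribute to its other value always reverses $f$.*

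Equivalently, $f$ is the parity function on $Q$ once the two values of each free attribute are suitably named 0 and 1.

**Definition 2** *A network represents $f$ if, for every example $E$, we have $p(E)>0$, and $f(E)=+$ exactly when $p(E,+)\ge p(E,-)$.*

This is the rule $p(+\mid E)/p(-\mid E)\ge 1$ with denominators cleared. The condition $p(E)>0$ says only that the posterior probabilities exist, and table entries may be zero. Section 2.3 also covers the convention under which examples of probability zero receive a default label.

### 2.2 An Illustration with Naive Bayes

Let $b,b'$ be two values of one attribute, and let $u,v$ be two assignments to all the others. Suppose that

$$f(u,b)=f(v,b')=+,\qquad f(u,b')=f(v,b)=-.$$

This pattern includes both the 2-XOR and the "diagonal 2-XOR" of Zhang and Ling (2001). Every Naive Bayes satisfies

$$
\begin{aligned}
&p(u,b,+)\,p(v,b',+)\,p(u,b',-)\,p(v,b,-)\\
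={}&p(u,b,-)\,p(v,b',-)\,p(u,b',+)\,p(v,b,+),
\end{aligned}
$$

since both sides equal $\prod_c p(c)^2\,p(u|c)\,p(v|c)\,p(b|c)\,p(b'|c)$. The first line has the correct labels and the second has the wrong ones. A network representing $f$ would make the first line strictly larger, so no Naive Bayes represents $f$.

### 2.3 Upper Bound for General Augmented Naive Bayes

**Theorem 1** *Let $2\le m\le n$, and let $f$ be a nominal function of $n$ attributes that contains an $m$-XOR. An Augmented Naive Bayes with at most $m-2$ attribute parents per node cannot represent $f$.*

**Proof:** Let $Q$ be the cube of the XOR. Label it once correctly and once wrongly:

$$T=\{(E,f(E)):E\in Q\},\qquad W=\{(E,-f(E)):E\in Q\}.$$

Switching any one of $m+1$ variables, namely $C$ or a free attribute, is a bijection from $T$ to $W$. Each factor in (1) involves at most $m$ variables, so one of these switches leaves it unchanged. That factor therefore has the same product over $T$ as over $W$. Multiplying over all the factors gives

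$$\prod_{E\in Q}p(E,f(E))=\prod_{E\in Q}p(E,-f(E)). \tag{2}$$

If the network represented $f$, each term on the left would be positive and at least as large as the corresponding term on the right. It would be strictly larger on the half of $Q$ where $f(E)=-$. This contradicts (2). □

Theorem 1 is Conjecture 1 of Zhang and Ling (2001). Their Theorems 1, 2 and 3 are its cases $m=2$ (Naive Bayes), $m=3$ (TAN) and $n=m$.

For positive tables, the logarithm of (2) says that the log-odds are orthogonal to parity, so the polynomial proof depends on the same cancellation. To reach it, that proof must first make the tables positive, take logarithms and expand in monomials. All three steps disappear here, as does the separate theorem on the degree of parity. Since (2) merely reorders a product, zero entries need no special treatment.

**Remark.** One might relax Definition 2 by giving a fixed default label to all examples with $p(E)=0$, for instance by reading $0\ge0$ as a tie. Theorem 1 still holds, because no such example can lie in $Q$. Indeed, suppose the network represents $f$ in this sense, and let $c$ be the label opposite to the default. Then $p(E',c)>0$ whenever $f(E')=c$. Now let $E\in Q$ have $f(E)=-c$. Each factor of $p(E,c)$ omits a free attribute, and switching that attribute shows it to be a factor of $p(E',c)$ for some $E'$ with $f(E')=c$. All these factors are thus positive, and $p(E,c)>0$.

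### 2.4 Arbitrary Bayesian Networks

The proof used only the fact that each factor omits one of the $m+1$ variables. Call a node together with all its parents a *family*. The joint distribution of any Bayesian network has one factor per family, which leads to an exact criterion. The construction for the converse generalizes the 2-XOR table of Zhang and Ling (2001).

**Theorem 2** *Let $G$ be a directed acyclic graph on $A_1,\ldots,A_n,C$, and let $S$ be a nonempty set of attributes. Some network with graph $G$ represents (in the sense of Definition 2) a function containing an XOR with free attributes $S$ if and only if some family of $G$ contains $S\cup\{C\}$.*

**Proof:** If no family contains $S\cup\{C\}$, then every factor omits one of these variables, and the proof of Theorem 1 applies.

Conversely, suppose that the family of a node $V$ contains $S\cup\{C\}$. For each variable $U$, let $s_U$ equal $1$ on one value of $U$, $-1$ on a second value, and $0$ on any others. Take $s_C(\pm)=\pm1$. Give every node except $V$ a uniform table. If $V$ has $r$ values, give it the table

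$$\frac1r\Bigl(1+\frac12\prod_{U\in S\cup\{C,V\}}s_U\Bigr).$$

The entries are positive, and they sum to 1 over the values of $V$ because $s_V$ sums to 0.

Let each attribute in $S$ range over its two chosen values, and fix every other attribute $U$ at the value where $s_U=1$. On this cube, $p(E,c)$ is a positive constant times $1+\frac12 s_C(c)\prod_{U\in S}s_U$. The predicted label is therefore the sign of $\prod_{U\in S}s_U$, which is an XOR. □

If every node has at most $k$ parents, now counting $C$, then families have at most $k+1$ members. Theorem 2 then excludes a $(k+1)$-XOR, which is the general bound of Ling and Zhang (2002). It also shows that Theorem 1 is sharp: an Augmented Naive Bayes in which one node has $m-1$ attribute parents can represent a function containing an $m$-XOR.

## 3. Conclusions

The XOR bound follows from comparing two likelihoods. A table that omits the class or one of the XOR attributes contributes equally to the correctly labeled cube and the wrongly labeled cube. A network built from such tables gives the two cubes equal likelihood, whereas a correct classifier must prefer the first.

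The argument assumes that all attributes are observed, since summing over hidden nodes can destroy the product form. Also, Theorem 2 determines which XORs a given graph can realize, but it does not characterize all the functions that the graph can represent.

## References

Aspnes, J., Beigel, R., Furst, M., & Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica, 14*(2).

Bartlett, M. S. (1935). Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society, 2*, 248–252.

Chubarian, K., Joyce, J., & Turán, G. (2025). Polynomial threshold functions of bounded tree-width: Some explainability and complexity aspects. arXiv:2501.08297.

Diaconis, P., & Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics, 26*, 363–397.

Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning, 29*, 131–163.

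Geiger, D., Meek, C., & Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics, 34*, 1463–1492.

Jaeger, M. (2003). Probabilistic classifiers and the concepts they recognize. In *Proceedings of the twentieth international conference on machine learning*, 266–273. AAAI Press.

Kahle, T. (2008). Neighborliness of marginal polytopes. arXiv:0809.0786.

Ling, C. X., & Zhang, H. (2002). The representational power of discrete Bayesian networks. *Journal of Machine Learning Research, 3*, 709–721.

Minsky, M., & Papert, S. (1969). *Perceptrons.* MIT Press.

Varando, G., Bielza, C., & Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research, 16*, 2725–2749.

Varando, G., Bielza, C., Larrañaga, P., & Riccomagno, E. (2018). Markov property in generative classifiers. arXiv:1811.04759.

Zhang, H., & Ling, C. X. (2001). Learnability of augmented naive Bayes in nominal domains. In *Proceedings of the eighteenth international conference on machine learning.* Morgan Kaufmann.

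Zhang, H., & Ling, C. X. (2002). Representational upper bounds of Bayesian networks. In *Proceedings of the nineteenth international conference on machine learning*, 674–681. Morgan Kaufmann.
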